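# The Price of Transitivity: Generalized Turing Tests among Agents That Can Be Mixed

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Generalized Turing Test* (GTT) of Mitropolsky et al., $A\ge_\epsilon B$ means that $B$ has advantage at most $\epsilon$ in telling an imitating $A$ from a copy of itself. They give sufficient conditions for transitivity and propose the GTT as an evaluation that needs no fixed benchmark. We ask how far these two aims are compatible. Our setting is any reflexive universe of agents closed under *routers*, which hand each conversation to a randomly drawn agent and may use any strategy as distinguishers.

If advantages add along every triple, as in the known theorems, then any finitely many distinguishers that detect a common imitator run essentially one benchmark. Suppose instead that the universe is *open-ended*: it contains arbitrarily long hierarchies whose levels are separated by a fixed margin. Then the error in transitivity does not tend to $0$ with $\epsilon$. Even if the distinguishers are designed for one given small $\epsilon$, some triple $A\ge_\epsilon B\ge_\epsilon C$ loses a factor $\Omega(\ell)$, where $\ell=\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Moreover, a chain of $(1+o(1))\ell$ passed tests ranks a lower level above a higher one. For each small $\epsilon$ we construct an open-ended universe that matches the first bound up to a constant factor, and the second including its leading constant.

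## 1 Introduction

Turing's imitation game compares a machine with a human without fixing a list of questions. Mitropolsky, Neumarker, Rimoldi, Hong and Poggio [1] extend it to any two interactive agents and ask whether the resulting comparator orders them. Their main theorem says that, under assumptions on recursive imitation, $A\ge_\alpha B\ge_\beta C$ implies $A\ge_\epsilon C$ with
$$\epsilon=\alpha/\zeta+\beta+\gamma+\delta. \tag{1}$$
Here $\zeta$ is a recursion probability and $\gamma,\delta$ are error terms. They leave transitivity under weaker assumptions open. They also stress that the GTT is *adaptive*, since stronger agents can set harder tests. This raises the hope of an ordering that, unlike a benchmark, never saturates.

**This work studies how transitive such an ordering can be, however its distinguishers behave.** We make two assumptions. No agent has an advantage against itself, and the universe contains the *routers* over its agents. A router privately draws one of several agents and lets it conduct the conversation. When the router is itself the distinguisher, it may use any strategy, with unlimited rounds and computation.

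What does it take for (1) to hold throughout such a universe? In Section 3.1 **we show that additive transitivity forces a benchmark**. Finitely many distinguishers that all detect one common imitator must score actors by a single shared test, up to scaling and an error proportional to the slack in (1).

A benchmark separates only boundedly many levels by a fixed margin. Could a weaker form of transitivity allow unboundedly many? For an ordering, [1, Prop. 2] asks only that two $\epsilon$-links give an $\epsilon'$-link, with $\epsilon'$ depending reasonably on $\epsilon$. In Section 3.2 **we show that with unboundedly many levels, $\epsilon'$ cannot tend to $0$ with $\epsilon$.**

One option remains: fix the tolerance $\epsilon$ first, and design the distinguishers for it. Our main results, in Sections 3.3, 3.4 and 4, **determine the best that such a design can achieve.** The answer is governed by
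$$\ell(\epsilon)=\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$
For a fixed margin $0<h\le1/3$ and $\epsilon\to0$, the comparison is as follows.

| | Everyone runs the same benchmark | Best design with unboundedly many levels |
|---|---|---|
| Levels separated by $h$ | at most $1+1/(2h)$ | unbounded |
| Worst advantage after two $\epsilon$-links | at most $2\epsilon$ | $\Theta(\epsilon\,\ell(\epsilon))$ |
| $\epsilon$-links needed to reverse two levels | at least $h/\epsilon$ | $(1+o(1))\,\ell(\epsilon)$ |

None of this contradicts [1], whose theorems concern triples that satisfy their hypotheses. Our results limit the universes in which those hypotheses, or any replacement for them, can hold for all triples.

## 2 Related Work

Besides (1), the paper [1] proves a transitivity theorem for a fixed third-party distinguisher, also with coefficient $1$ on $\beta$ [1, Thm. 6]. Its experiments find frequent violations of transitivity. Rimoldi et al. [2] use the GTT as a training reward against a frozen teacher and propose training both sides. We know of no earlier lower bound on the loss in transitivity.

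Routers connect the GTT to preferences over lotteries, which are the closest mathematical precedent. Fishburn [3] studies bilinear comparisons that need not be transitive and characterizes the transitive ones. Dekel [4] represents complete, transitive preferences with convex indifference sets by a linear utility that varies with the level. Chambers and Echenique [5] derive approximate expected utility from approximate axioms. Theorem 1 is in this spirit, and its exact case resembles the uniqueness of von Neumann–Morgenstern utility. Theorem 2 borrows the classical calibration against mixtures of a best and a worst prize, and Proposition 3 is an instance of Dekel's representation. Our comparator is not assumed complete or skew-symmetric, and a distinguisher may depend discontinuously on the mixture. We are not aware of an analogue of Theorems 4–6 in this literature.

Using Ramsey's theorem to make an arbitrary procedure depend only on relative order is an idea we take from Yao [6] and from Alon, Livni, Malliaris and Moran [7]. The rejection rule in Section 4 resembles the calibrators that turn p-values into e-values [8].

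## 3 Limits of the Turing Comparator

We use the definitions of [1]. In GTT$(A,B)$, an instance of $B$ interrogates either another $B$ or an $A$ instructed to imitate $B$, each with probability $1/2$. It outputs $1$ to claim the former. Its advantage over guessing is
$$d(A,B)=\tfrac12\big(\Pr[B\text{ outputs }1\mid B]-\Pr[B\text{ outputs }1\mid A\text{-as-}B]\big).$$
We write $A\ge_\epsilon B$ if $d(A,B)\le\epsilon$, and call this an *$\epsilon$-link*. Advantages can be negative. For fixed $B$, the values $d(\cdot,B)$ lie in an interval of length $1/2$.

**Definition 1 (Mixable universe).** A set $S$ of agents is *mixable* if:

1. $d(B,B)=0$ for all $B\in S$.
2. For every finitely supported distribution $\mu$ on $S$, there is a *router* $[\mu]\in S$ with $d([\mu],C)=\mathbb E_{A\sim\mu}\,d(A,C)$ for all $C\in S$.

The first condition is the exact form of the reflexivity assumed in [1, Prop. 2]. The second is met by an agent that draws $A\sim\mu$ and forwards everything to it, including the instruction to imitate. A router satisfies the first condition if, when uninstructed, it acts as it does when told to imitate itself. Hence any universe satisfying the first condition can be enlarged to a mixable one, with free choice of the new distinguishers.

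We write distributions as formal convex combinations of agents. Two facts are immediate.

- **(R1)** If $\mu$ and $\nu$ have total variation distance at most $\theta$, then $|d([\mu],C)-d([\nu],C)|\le\theta/2$.
- **(R2)** If $\mu$ is a convex combination of $\mu_1,\dots,\mu_k$, then $[\mu_j]\ge_0[\mu]$ for some $j$. Indeed, the numbers $d([\mu_j],[\mu])$ average to $0$.

Our lower bounds use only Definition 1 and the bound on the range of $d$. They therefore apply equally to the GTT with querying. They also apply to the Universal Turing Test when the distinguisher is told the target but not the actor.

### 3.1 When Advantages Add

Put $\alpha=0$ in (1) and merge the error terms. What remains is
$$A\ge_0B\ge_\beta C\ \Longrightarrow\ A\ge_{\beta+\gamma}C\qquad\text{for all }\beta\ge0. \tag{2}$$

This is already restrictive. Suppose $d(B,C)=d(C,B)=h>0$, and let $M=[\frac12B+\frac12C]$. Then $d(M,B)=d(M,C)=h/2$. By (R2), $B\ge_0M$ or $C\ge_0M$, so (2) requires $\gamma\ge h/2$. For example, the baseline counts in the prompt-robustness table of [1] give advantage $21/80$ in both directions between Gemini 3.1 Pro and Claude Opus 4.6. Taking these estimates at face value, one fair router forces $\gamma>0.13$.

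In fact, (2) makes the distinguishers agree about all actors.

**Theorem 1.** (Proof in Appendix B.1) *Let $S$ be mixable and satisfy (2) for all triples. Let $\mathcal M\subseteq S$ be finite and nonempty, and suppose some $Z\in S$ has $d(Z,C)\ge h>0$ for all $C\in\mathcal M$. Then there are $D\in\mathcal M$ and weights $w_C\in[0,1]$ such that*
$$\Big|d(A,C)-\tfrac{w_C}{2}\big(u(C)-u(A)\big)\Big|\le\frac{4\gamma}{h}\qquad\text{for all }A\in S,\ C\in\mathcal M,$$
*where $u(A)=\Pr[D\text{ outputs }1\mid A\text{-as-}D]$.*

Thus one number per agent, its score on one fixed test, predicts its results against all of $\mathcal M$. The error does not depend on $|\mathcal M|$ or on the length of the conversations.

Conversely, suppose $d(A,C)=\frac{w_C}2(u(C)-u(A))$ holds exactly, with positive weights. Then
$$d(A,C)=\frac{w_C}{w_B}\,d(A,B)+d(B,C),$$
which has the form (1), with equality.

### 3.2 Hierarchies That Never Saturate

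**Definition 2 (Ladders).** Agents $B_1,\dots,B_L$ form a *ladder with margin* $h>0$ if $B_j\ge_0B_i$ and $d(B_i,B_j)\ge h$ for all $i<j$. We call them its *rungs*. A universe is *open-ended with margin $h$* if it contains such ladders of every length.

**Definition 3.** The *transitivity loss* of $S$ is
$$\tau_S(\epsilon)=\sup\{d(A,C): A,B,C\in S,\ A\ge_\epsilon B\ge_\epsilon C\}.$$

The least one might ask of an ordering is that $\tau_S(\epsilon)\to0$ as $\epsilon\to0$.

**Theorem 2.** *Let $\alpha,\beta\in(0,\frac12]$, and let a mixable $S$ contain a ladder with margin $h$ and $L\ge3+1/\beta$ rungs. Then $S$ contains a triple of one of the following kinds:*

1. *$A\ge_\alpha B\ge_\beta C$ and $d(A,C)\ge h$;*
2. *$A\ge_0B\ge_0C$ and $d(A,C)\ge2h\alpha\beta$.*

*Consequently, every open-ended mixable universe has $\inf_{\epsilon>0}\tau_S(\epsilon)>0$.*

*Proof.* For each of the $L-2$ interior rungs $Y$, we have $d(B_1,Y)>0\ge d(B_L,Y)$. Choose a mixture $\nu_Y$ of $B_1$ and $B_L$ with $d([\nu_Y],Y)=0$. There are two interior rungs, $Y$ below $Y'$, whose mixtures are within total variation distance $1/(L-3)\le\beta$.

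Let $B=[(1-\beta)\nu_Y+\beta Y]$. Then $d(B,Y)=0$, and $d(B,Y')\le\beta$ by (R1). If $Y\ge_\alpha B$, the triple $(Y,B,Y')$ is of the first kind.

Otherwise $d(Y,B)>\alpha$, and $d(B,B)=0$ gives $d([\nu_Y],B)<-\alpha\beta$. Let $A=[(1-2\alpha\beta)\nu_Y+2\alpha\beta B_1]$. By (R1), $A\ge_0B$, while $d(A,Y)\ge2h\alpha\beta$. So $(A,B,Y)$ is of the second kind.

For the last claim, either $\tau_S(\epsilon)\ge h$ for all $\epsilon>0$, or $\tau_S(\beta)<h$ for some $\beta\in(0,\frac12]$. In the latter case, taking $\alpha=\beta$ gives $\tau_S(0)\ge2h\beta^2$. ∎

The number of rungs in Theorem 2 is optimal up to a constant factor.

**Proposition 3.** (Proof in Appendix B.2) *For every $n$ there is a mixable universe with an $n$-rung ladder of margin $1/4$, in which $A\ge_\alpha B\ge_\beta C$ implies $d(A,C)\le2n(\alpha+\beta)$ for all $\alpha,\beta\ge0$.*

For $\alpha=\beta<1/(16n)$, this universe has no triple of either kind.

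### 3.3 Designing for One Tolerance

Theorem 2 fixes the universe and lets $\epsilon$ shrink. An evaluator could instead announce $\epsilon$ and choose the distinguishers accordingly. Can two $\epsilon$-links then cost only $O(\epsilon)$?

**Theorem 4.** (Proof in Appendix B.3) *Let $S$ be mixable and open-ended with margin $h$, and let $\epsilon>0$. If an integer $\rho\ge1$ satisfies $(6\rho)^{19\rho}\le h/\epsilon$, then $\tau_S(\epsilon)>\rho\epsilon$. In particular,*
$$\tau_S(\epsilon)\ge\big(\tfrac1{19}-o(1)\big)\,\epsilon\,\ell(\epsilon),$$
*where the $o(1)$ term depends only on $h$ and $\epsilon$.*

The idea is that a router must penalize very low rungs heavily, and transitivity lets this penalty fall only by a factor $O(\rho)$ at a time. So penalties occur at about $\log(1/\epsilon)/\log\rho$ different scales. One actor can make a few mistakes at every scale and still pass all these tests. By (R2), it accepts some actor that concentrates its mistakes at a single scale, and the test for that scale detects this second actor.

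### 3.4 How Quickly Can a Hierarchy Be Reversed?

Consider a training loop in which each generation must pass the GTT against its predecessor. For how many generations does this requirement prevent a fall to a lower rung? If everyone runs the same benchmark, advantages add, and a fall takes at least $h/\epsilon$ generations. In an open-ended universe it can happen exponentially sooner.

**Theorem 5.** (Proof in Appendix B.4) *Let $S$ be mixable and open-ended with margin $h$, and let $0<\epsilon<1/2$. Let $t$ be a positive integer with $(t/4)^t\ge\lceil1/(2\epsilon)\rceil$. Every sufficiently long ladder in $S$ has rungs $B_i,B_j$ with $i<j$ that are joined by a chain*
$$B_i=A_0\ge_\epsilon A_1\ge_\epsilon\cdots\ge_\epsilon A_k=B_j,\qquad k\le t+3.$$
*The least such $t$ is $(1+o(1))\ell(\epsilon)$.*

The intermediate agents are uniform routers over rungs of the ladder. Since $B_j\ge_0B_i$, the chain closes into a cycle through two agents that the GTT separates by the full margin.

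## 4 A Hierarchy That Pays the Minimum

We now construct a universe matching Theorems 4 and 5. Fix tasks $1,2,\dots$ whose solutions can be checked. A solver of *level* $x\in\{0,1,\dots\}$ solves the first $x$ tasks and declines the rest.

For each finitely supported distribution $\mu$ on levels, we define an agent $P_\mu$. As an interlocutor, it ignores imitation instructions, draws $x\sim\mu$, and acts at level $x$. These agents form a mixable universe whatever their distinguishers do.

As a distinguisher, $P_\mu$ finds its interlocutor's level $x$ and asks: *how often do I perform this badly myself?* That probability is $F_\mu(x)=\mu(\{0,\dots,x\})$. Determining it requires only the tasks up to the highest level in the support of $\mu$. The distinguisher then rejects with probability roughly inversely proportional to $F_\mu(x)$.

Precisely, let $J$ be the least positive integer with $3\epsilon(3J)^{J-1}\ge1$, and put $\Lambda=3J$. Then $\Lambda=(3+o(1))\ell(\epsilon)$. Set $u_0=0$ and $u_j=3\epsilon\Lambda^{j-1}$ for $j\ge1$. The rejection probability is
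$$V_\mu(x)=\Lambda^{-j},\qquad\text{where $j\ge0$ is least such that }F_\mu(x)\le u_j.$$
Call the resulting universe $S_\epsilon$.

**Theorem 6.** *For $0<\epsilon\le1/3$, the universe $S_\epsilon$ is mixable and open-ended with margin $1/3$. In it:*

1. *Every chain $A_0\ge_\epsilon\cdots\ge_\epsilon A_k$ with $k\ge1$ satisfies $d(A_0,A_k)\le\frac32\Lambda^{k-1}\epsilon$.*
2. *If $\alpha,\beta\ge\epsilon$ and $A\ge_\alpha B\ge_\beta C$, then $d(A,C)\le\frac32\Lambda^2\alpha\beta/\epsilon$.*

*Proof.* Identify agents with their distributions, and write $V_C(A)=\mathbb E_{x\sim A}V_C(x)$. Then $2d(A,C)=V_C(A)-V_C(C)$. Since $\Pr_{x\sim C}[F_C(x)\le u]\le u$ and $u_J\ge1$,
$$0\le V_C(C)\le\sum_{j=1}^Ju_j\Lambda^{-j}=\frac{3J\epsilon}{\Lambda}=\epsilon.$$
An agent of fixed level $x$ always rejects lower levels. It rejects all other levels with the same probability, which is at most $\epsilon$. So the agents of fixed level form ladders with margin $(1-\epsilon)/2\ge1/3$.

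Suppose $B\ge_\beta C$ with $\beta\ge\epsilon$. Then $V_C(B)\le3\beta$. As $V_C(x)$ is nonincreasing in $x$,
$$F_B(x)\,V_C(x)\le3\beta\qquad\text{for every }x. \tag{3}$$

Take $\beta=\epsilon$. If $V_C(x)=\Lambda^{-j}$, then (3) gives $F_B(x)\le u_{j+1}$. Hence $V_C\le\Lambda V_B$ pointwise. Along a chain,
$$2d(A_0,A_k)\le V_{A_k}(A_0)\le\Lambda^{k-1}V_{A_1}(A_0)\le3\Lambda^{k-1}\epsilon.$$

For part 2, we claim $V_C\le(\Lambda^2\beta/\epsilon)V_B$ pointwise. Let $V_B(x)=\Lambda^{-j}$. For $j\le1$ the claim is trivial. For $j\ge2$ it follows from (3) and $F_B(x)>3\epsilon\Lambda^{j-2}$. Now use $V_B(A)\le3\alpha$. ∎

With $k=2$, part 1 gives $\tau_{S_\epsilon}(\epsilon)\le(\frac92+o(1))\,\epsilon\,\ell(\epsilon)$, so **Theorem 4 is tight up to a constant factor.** A chain with $d(A_0,A_k)\ge h$, for any fixed $h>0$, needs $k\ge(1-o(1))\ell(\epsilon)$. So **Theorem 5 is tight including its leading constant.**

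Finally, take $\epsilon$ small and $\alpha=\beta=\sqrt\epsilon/(3\Lambda)$. Part 2 excludes triples of the first kind in Theorem 2, and part 1 bounds those of the second kind by $O(\Lambda^3\alpha\beta)$. For $\alpha=\beta$, the quadratic bound in Theorem 2 is therefore tight up to logarithmic factors.

## 5 Discussion and Future Work

Among mixable agents, additive transitivity is essentially a property of benchmarks. Giving it up allows a hierarchy that never saturates. At a fixed tolerance, the cost for two links is mild, but errors necessarily compound quickly along some longer chains. A training loop that compares each generation only with its predecessor therefore has a weak worst-case guarantee, even with ideal distinguishers.

How many rungs do Theorems 4 and 5 really need? How does the loss grow when agents have several independent, unbounded abilities? Empirically, one could add routers to an LLM testbed and look for the short cycles of Theorem 5.

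### AI use statement

This paper, including its proofs, was written by an AI system. It reports no new experiments.

## References

[1] D. Mitropolsky, R. Neumarker, E. Rimoldi, S. S. Hong, T. Poggio. Generalizing the Turing Test to interactive agents. arXiv:2605.10851, 2026.

[2] E. Rimoldi, R. Neumarker, T. Poggio, D. Mitropolsky. Uncovering the Turing Test's latent signal: indistinguishability as a reward. arXiv:2610.34781, 2026.

[3] P. C. Fishburn. *Nonlinear Preference and Utility Theory*. Johns Hopkins University Press, 1988.

[4] E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *J. Economic Theory* 40, 1986.

[5] C. P. Chambers, F. Echenique. Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126, 2025.

[6] A. C. Yao. Should tables be sorted? *J. ACM* 28, 1981.

[7] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

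[8] V. Vovk, R. Wang. E-values: calibration, combination and applications. *Annals of Statistics* 49, 2021.

[9] F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.

## Appendix

## A Limitations

Our lower bounds need routers and exact reflexivity. They do not prevent a particular finite list of models from being transitive. They are also worst-case statements, and do not show that a training algorithm will find the bad triples or chains. Theorems 1 and 2 apply to collections of modest size, whereas the proofs of Theorems 4 and 5 need ladders of Ramsey-type length. The universe $S_\epsilon$ depends on $\epsilon$, which Theorem 2 shows to be unavoidable.

## B Proofs

We use Ramsey's theorem [9] in the following form. For all $k,r,n$ there is an $L$ such that every $r$-colouring of the $k$-subsets of an $L$-set is constant on the $k$-subsets of some $n$-set. Repeated application handles finitely many colourings at once, with different values of $k$.

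In B.3 and B.4, rungs are ordered by their position in the ladder, and $M_I$ is the router for the uniform distribution on a set $I$ of rungs.

### B.1 Proof of Theorem 1

Note that $h\le1/2$, and put $\eta=\gamma/h$. For $X,Y\in S$, write $\Delta_C=d(X,C)-d(Y,C)$. We first show that for all $C,D\in\mathcal M$,
$$\Delta_C\le\eta\quad\text{or}\quad\Delta_D\ge-\eta. \tag{4}$$
Let
$$X'=[(1-2h)Z+2hX],\quad Y'=[(1-2h)Z+2hY],\quad B=[(1-2h)Z+hX+hY].$$
By (R1), $d(B,C)\ge0$ and $d(B,D)\ge0$. Moreover,
$$d(X',C)=d(B,C)+h\Delta_C,\qquad d(Y',D)=d(B,D)-h\Delta_D.$$
By (R2), $X'\ge_0B$ or $Y'\ge_0B$. Applying (2) gives $h\Delta_C\le\gamma$ in the first case and $-h\Delta_D\le\gamma$ in the second. This proves (4).

Let $R_C=\sup_{X,Y}\Delta_C$, and choose $D\in\mathcal M$ maximizing $R_D$. Fix $C\in\mathcal M$. The set
$$W=\{(\Delta_D,\Delta_C):X,Y\in S\}\subseteq\mathbb R^2$$
is symmetric about the origin, and it is convex because $S$ contains routers. By (4), it misses the open quadrant $\{x<-\eta,\ y>\eta\}$. A separating line gives $p,q\ge0$ with $p+q=1$ and $qy-px\le\eta$ on $W$. By symmetry, $|qy-px|\le\eta$ on $W$.

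If $q\ge p$, set $w_C=p/q$. Then $|y-w_Cx|\le2\eta$ on $W$.

If $p>q$, set $w_C=1$. We have $pR_D\le\eta+qR_C\le\eta+qR_D$, so $(p-q)|y|\le(p-q)R_D\le\eta$ on $W$. Hence
$$p|y-x|\le|qy-px|+(p-q)|y|\le2\eta,$$
and $|y-x|\le4\eta$.

Finally take $(X,Y)=(A,C)$, for which $y=d(A,C)$ and $x=\frac12(u(C)-u(A))$. ∎

### B.2 Proof of Proposition 3

We rank agents by a continuous version of the h-index. Use the agents $P_\mu$ of Section 4 with levels $0,\dots,L$, where $L=2n-1$, but change their distinguishers.

Let $c(z)=\min(1,\max(0,z))$, and define
$$\phi_\nu(t)=t/L-\mathbb E_{x\sim\nu}\,c(x-t),\qquad t\in[0,L].$$
This function is continuous and piecewise linear, with slopes in $[1/L,\,1+1/L]$. Since $\phi_\nu(0)\le0<\phi_\nu(L)$, it has a unique zero $t_\nu$.

Let $P_\mu$ accept level $x$ with probability $c(x-t_\mu)$. Then $2d(P_\nu,P_\mu)=\phi_\nu(t_\mu)$. If $A\ge_\alpha B\ge_\beta C$, the lower bound on the slopes gives $t_C-t_A\le2L(\alpha+\beta)$. The upper bound then gives $d(A,C)\le(L+1)(\alpha+\beta)$.

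An agent of fixed level $x\ge1$ has $t_x=xL/(L+1)\in(x-1,x)$. Its advantage is at most $0$ against higher levels and is $t_x/(2L)=x/(4n)$ against lower ones. So levels $n,\dots,2n-1$ form the required ladder. ∎

### B.3 Proof of Theorem 4

Write $\bar d=d/\epsilon$ and $K=17\rho$. Suppose for a contradiction that
$$\bar d(A,B)\le1\ \text{ and }\ \bar d(B,C)\le1\quad\Longrightarrow\quad\bar d(A,C)\le\rho. \tag{5}$$

**Step 1: neighbours have comparable penalties.** If $|\bar d(B,C)|\le1$, then for every $X$,
$$\bar d(X,C)\le2\rho\max(\bar d(X,B),1). \tag{6}$$
To see this, let $z=\max(\bar d(X,B),1)$ and $A=[\frac1zX+(1-\frac1z)B]$. Then $\bar d(A,B)\le1$. So (5) gives $\rho\ge\bar d(A,C)\ge\bar d(X,C)/z-1$.

**Step 2: only relative order matters.** Let $m=\lceil1/(2\epsilon)\rceil$. Call two $m$-sets $I,I'$ of rungs *adjacent* if they differ by replacing one element. By (R1), adjacent sets satisfy $|\bar d(M_I,M_{I'})|\le1$.

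Round values of $\bar d$ down to multiples of $1/4$, leaving finitely many possibilities. Colour each $m$-set $I$ by the list of rounded values $\bar d(x,M_I)$, for $x\in I$ in increasing order. Colour each $(m+1)$-set $I^+$ by the corresponding list for $\bar d(x,M_{I^+\setminus\{x\}})$.

By Ramsey's theorem, we may pass to a ladder with $(K+2)(m+1)$ rungs on which both colourings are constant. This gives numbers $a_1,\dots,a_m$ and $g_0,\dots,g_m$ such that:

- $\bar d(x,M_I)\in[a_k,a_k+\frac14)$ whenever $x$ is the $k$-th smallest element of $I$;
- $\bar d(x,M_I)\in[g_k,g_k+\frac14)$ whenever $x\notin I$ and exactly $k$ elements of $I$ lie below $x$.

Moving one element of $I$ from above $x$ to below $x$ and applying (6) gives
$$g_k\le3\rho\max(g_{k+1},1)\qquad(0\le k<m). \tag{7}$$

**Step 3: $g_0$ is large.** Choose rungs $z<c$, with at least $m$ rungs between them and at least $m$ above $c$. Start with $I$ above $c$, and move its elements one at a time to positions between $z$ and $c$.

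The value $\bar d(M_I,c)$ starts at most $0$, ends at least $h/\epsilon>1$, and changes by at most $1$ per move. So it lies in $[0,1]$ at some point. There, (6) gives
$$h/\epsilon\le\bar d(z,c)\le3\rho\max(g_0,1).$$
Therefore $g_0\ge(6\rho)^{19\rho-1}\ge(6\rho)^{K+1}$.

**Step 4: a nearly neutral position.** By (R2), some $a_k$ is at most $0$. Let $r$ be the least such index. We claim that
$$g_{r-1}\le\rho,\qquad -3\rho\le a_r\le0. \tag{8}$$

Let $x$ be the $r$-th element of $I$, and obtain $I'$ by replacing $x$ with a larger rung. Applying (5) to $(x,M_I,M_{I'})$ gives $g_{r-1}\le\rho$. By Step 3, it follows that $r\ge2$.

Now choose adjacent $I,I'$ in which $x$ is the $r$-th and the $(r-1)$-th element, respectively, and choose a rung $z$ below both sets. Put $\lambda=2\rho/g_0\le1/4$ and $A=[\lambda z+(1-\lambda)x]$. If $a_r<-3\rho$, then
$$\bar d(A,M_I)\le2\rho-\tfrac94\rho+\tfrac14\le0.$$
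But $a_{r-1}>0$ gives $\bar d(A,M_{I'})\ge2\rho$, contradicting (5). This proves (8).

**Step 5: many scales.** Set $k_1=0$. Given $k_j$, put $x_j=g_{k_j}$, and for $j<K$ let $k_{j+1}$ be the least $k>k_j$ with $g_k\le x_j/2$. We show by induction that
$$k_j<r-1\quad\text{and}\quad x_j\ge(6\rho)^{K+2-j}\qquad(1\le j\le K).$$
This holds for $j=1$. If it holds for some $j<K$, then $g_{r-1}\le\rho\le x_j/2$, so $k_{j+1}$ exists and is at most $r-1$. Since $g_{k_{j+1}-1}>x_j/2$, inequality (7) gives $x_{j+1}\ge x_j/(6\rho)>\rho$. In particular $k_{j+1}\ne r-1$, completing the induction.

Put $p_j=1/(4x_j)$. Then $p_{j+1}\ge2p_j$. Since $x_K\ge36\rho^2$, we also have $Kp_K\le1$ and $2\rho p_K\le1/4$.

**Step 6: the violating triple.** Choose rungs $y_1<\dots<y_K<y_{K+1}=T$, with $m$ spare rungs before, after, and between each consecutive pair. For $1\le j\le K$, let $I_j$ consist of:

- $k_j$ rungs below $y_1$;
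- $r-1-k_j$ rungs strictly between $y_j$ and $y_{j+1}$;
- the rung $T$, and $m-r$ rungs above it.

Against $M_{I_j}$, the rungs $y_1,\dots,y_j$ have rounded value $x_j$, the rungs $y_{j+1},\dots,y_K$ have rounded value $g_{r-1}$, and $T$ has rounded value $a_r$.

Define $\mu_j=Kp_j\,y_j+(1-Kp_j)\,T$ and $\mu=\frac1K\sum_j\mu_j$. Thus $\mu$ gives mass $p_i$ to $y_i$. By (8), for every $j$,
$$\bar d([\mu],M_{I_j})\le x_j\sum_{i\le j}p_i+\rho\sum_{i>j}p_i+\tfrac14\le\tfrac12+\tfrac14+\tfrac14=1.$$
By (R2), some $j$ has $[\mu_j]\ge_0[\mu]$. Yet
$$\bar d([\mu_j],M_{I_j})\ge Kp_jx_j-3\rho=\tfrac{17}4\rho-3\rho>\rho.$$
This contradicts (5). ∎

### B.4 Proof of Theorem 5

We first isolate the inequality that produces the growth rate.

**Lemma 7.** *Let $0=n_0<1=n_1<n_2<\dots<n_{t+1}$. If*
$$\sum_{j=1}^t\frac{n_j-n_{j-1}}{n_{j+1}}<1,$$
*then $n_{t+1}>(t/4)^t$.*

*Proof.* Put $q_j=n_j/n_{j+1}$, so that $q_0=0$. Toss $t$ independent coins with head probabilities $q_1,\dots,q_t$, and let $R$ be the number of maximal runs of heads. The sum in the statement equals $\sum_jq_j(1-q_{j-1})=\mathbb ER$.

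Since $\mathbb ER<1$, we have $\Pr[R\ge2]<\Pr[R=0]$. Counting only outcomes with exactly two heads, at nonadjacent positions, gives
$$\Pr[R\ge2]\ge\Pr[R=0]\sum_{j\ge i+2}q_iq_j.$$
So the last sum is less than $1$. For $Q=\sum_jq_j$, it follows that
$$Q^2=\sum_iq_i^2+2\sum_iq_iq_{i+1}+2\sum_{j\ge i+2}q_iq_j<3Q+2,$$
and hence $Q<4$. By the AM–GM inequality, $1/n_{t+1}=q_1\cdots q_t<(4/t)^t$. ∎

We now prove the theorem. Let $N=\lceil1/(2\epsilon)\rceil\ge2$. By (R1), replacing at most a $1/N$ fraction of a set $I$ gives a set $I'$ with $M_{I'}\ge_\epsilon M_I$.

**Step 1: patterns.** A *pattern* is a vector $\pi$ of $N$ nonnegative integers with sum $N$. Split a set $I$ of $N^q$ rungs into $N$ consecutive blocks of equal size, numbered from lowest to highest. For $1\le p<q$, a subset of size $N^p$ *has pattern* $\pi$ if it has $\pi_bN^{p-1}$ elements in block $b$, for each $b$. Every pattern occurs, because each block has at least $N^p$ elements.

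Let $\Gamma(I,p)$ be the set of patterns of those $I'\subseteq I$ with $|I'|=N^p$ and $M_{I'}\ge_0M_I$. The number of possible values of $\Gamma(I,p)$ is bounded in terms of $N$ alone. Choose $P$ so that every colouring of the pairs in $\{1,\dots,P\}$ with that many colours has a monochromatic set of size $t+1$.

By Ramsey's theorem, a sufficiently long ladder contains a set $H$ of $2N^P+1$ rungs on which $\Gamma(I,p)$ depends only on $(p,q)$, for $1\le p<q\le P$. By the choice of $P$, there are $p_1>\dots>p_{t+1}$ and a single set $\Gamma$ such that
$$\Gamma(I,p_j)=\Gamma\qquad\text{whenever }I\subseteq H,\ |I|=N^{p_i},\ i<j.$$

This set has the following property:

> (∗) Any random pattern with mean $(1,\dots,1)$ lies in $\Gamma$ with positive probability.

Indeed, fix $I\subseteq H$ of size $N^{p_1}$. Draw the pattern, and then draw a uniformly random $I'\subseteq I$ of size $N^{p_2}$ with that pattern. The uniform distribution on $I'$ averages to the uniform distribution on $I$. By (R2), some outcome has $M_{I'}\ge_0M_I$.

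**Step 2: growth.** For $1\le n\le N$, let
$$f(n)=\max_{\pi\in\Gamma}(\pi_1+\dots+\pi_n).$$
By (∗), $(1,\dots,1)\in\Gamma$, so $f(n)\ge n$. Set $n_0=0$, $n_1=1$, and $n_{j+1}=f(n_j)+1$ as long as $n_j<N$. We claim that $n_s\ge N$ for some $s\le t+1$.

Suppose not. Then $n_{t+1}<N\le(t/4)^t$, so Lemma 7 gives
$$\sigma:=\sum_{j=1}^t\frac{n_j-n_{j-1}}{n_{j+1}}\ge1.$$
Build a random pattern in two stages.

1. Pick $j\in\{1,\dots,t\}$ with probability $(n_j-n_{j-1})/(\sigma n_{j+1})$. Put $n_{j+1}$ units on a uniformly random block in $\{n_{j-1}+1,\dots,n_j\}$. The expected number $e_b$ of units on block $b$ is now $1/\sigma\le1$ for $b\le n_t$, and $0$ otherwise.
2. Put the remaining $N-n_{j+1}$ units on one block, drawn independently with probabilities proportional to $1-e_b$.

Since $\sum_b(1-e_b)=\mathbb E[N-n_{j+1}]>0$, the pattern has mean $(1,\dots,1)$. But every outcome has more than $f(n_j)$ units on its first $n_j$ blocks, so it lies outside $\Gamma$. This contradicts (∗) and proves the claim.

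**Step 3: the chain.** Let $c$ be the middle rung of $H$, and call the $N^P$ rungs of $H$ below it *low*. Choose $I_0\subseteq H$ of size $N^{p_1}$ above $c$, so that $M_{I_0}\ge_0c$. Replace a $1/N$ fraction of $I_0$ by low rungs to obtain $I_1$. Then $M_{I_1}\ge_\epsilon M_{I_0}$.

Suppose that $1\le j<s$, and that $I_j$ has size $N^{p_j}$ with at least an $n_j/N$ fraction of low elements. Then its first $n_j$ blocks are entirely low. By the definitions of $\Gamma$ and $f$, there is $I'\subseteq I_j$ of size $N^{p_{j+1}}$, with $M_{I'}\ge_0M_{I_j}$, in which at least an $f(n_j)/N$ fraction is low.

Replace $|I'|/N$ of the non-low elements of $I'$ (all of them, if there are fewer) by low rungs outside $I'$. There are enough low rungs because $|I'|\le N^P$. Call the result $I_{j+1}$. By (R1), $M_{I_{j+1}}\ge_\epsilon M_{I_j}$, and at least a $\min(n_{j+1}/N,1)$ fraction of $I_{j+1}$ is low.

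Thus $I_s$ is entirely low. By (R2), some rung $x\in I_s$ has $x\ge_0M_{I_s}$. We obtain
$$x\ge_0M_{I_s}\ge_\epsilon\cdots\ge_\epsilon M_{I_1}\ge_\epsilon M_{I_0}\ge_0c,$$
with $x<c$ and $s+2\le t+3$ links. ∎
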